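# A SHORT CONVERGENCE PROOF FOR THE GRADIENT SAMPLING SUBGRADIENT METHOD WITH CONTROLLED SAMPLING RADII

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained convergence proof for the gradient sampling subgradient method of Hu, Sim and Yang. The objective is a closed convex function with a minimizer and bounded relative gradients. Suppose that the perturbation weights are square summable, that the stepsizes $v_k$ are square summable but not summable, and that the sampling radii $\delta_k$ satisfy $\sum v_k\delta_k<\infty$. Then, with probability 1, the iterates converge to a minimizer and the objective values converge to the minimum. The condition on the radii is used in the original proof but is missing from the original statement, which we show to be false without it. Our proof needs neither $\epsilon$-subgradient calculus nor an averaging lemma.

**Keywords** Subgradient method; Gradient sampling; Quasi-Fejér sequence; Convex optimization.

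**Mathematics Subject Classification** 90C25; 65K05.

## 1 Introduction

The convergence of a subgradient method is usually established by following the distance from the iterates to a minimizer. This distance may increase, but it is enough that the increases of its square be summable. The idea goes back to Ermoliev's work on quasi-Fejér sequences [5]. Correa and Lemaréchal [3] use it in a unified analysis of methods based on approximate subgradients. Alber et al. [1], Larsson et al. [9] and Kiwiel [8] develop the theory for constrained problems, and Nedić and Bertsekas [11] treat incremental methods.

Burke et al. [2] minimize nonsmooth functions by sampling gradients at random points near the current iterate. Hu, Sim and Yang [6] combine this technique with the projected subgradient method. Their algorithm moves along a convex combination of sampled gradients, projects onto the domain, and then perturbs the result into the relative interior. Their main result [6, Theorem 3.2] asserts convergence to a minimizer with probability 1. The proof uses two lemmas on $\epsilon$-subgradients, applies Jensen's inequality at auxiliary points, invokes a lemma on averages of sequences, and transfers the resulting bound back to the iterates. A quasi-Fejér argument completes it.

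In this paper, we remove everything that precedes the quasi-Fejér argument except the expansion of a squared distance. The starting point is that bounded relative gradients make the objective Lipschitz on its whole domain. Each sampled gradient then satisfies one and the same linear inequality at the iterate itself, and this inequality passes to convex combinations. The convergence theorem and the constant stepsize bound each follow in a few lines. The closing quasi-Fejér argument is the classical one of [3, 5], and we claim no novelty for it.

One correction to the statement is unavoidable. The only restriction on the sampling radius in [6, Theorem 3.2] is that the sampling ball stay in the domain. In this form the theorem is false, even on the interval $[-1,1]$. Its proof relies on a further bound on the radius, which does not follow from the hypotheses. We assume instead that $\sum v_k\delta_k<\infty$. This is weaker than that bound, and it is exactly the summability used in [6, (3.10)]. We add no other restriction on the objective or the parameters, and we strengthen the conclusion $\liminf f(x_k)=f_*$ to $\lim f(x_k)=f_*$.

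Section 2 recalls the algorithm, and Section 3 contains the convergence proof. Section 4 shows that the perturbation step can always be carried out, by constructing its direction from a single projection. Section 5 gives the counterexamples.

## 2 The sampling subgradient method

We work in $\mathbb R^n$ with the Euclidean norm, and $B(x,r)$ is the closed ball of center $x$ and radius $r$. For a convex set $Z$, the symbols $\operatorname{cl}Z$, $\operatorname{aff}Z$, $\operatorname{ri}Z$ and $\operatorname{rbd}Z$ stand for its closure, affine hull, relative interior and relative boundary. Its normal cone at $x\in Z$ is
$$N_Z(x)=\{\nu:\langle \nu,w-x\rangle\le 0\ \text{ for all } w\in Z\}.$$
We write $P_Z$ for the projection onto a closed convex set, and $d_S$ for the distance to a set $S$, with $d_\varnothing=+\infty$.

The problem is to minimize a proper closed convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Let $X=\operatorname{dom}f$, let $V$ be the subspace parallel to $\operatorname{aff}X$, and let $X_*$ and $f_*$ be the solution set and the optimal value.

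**Definition 2.1.** *The relative gradient $\nabla_Xf(z)$ at $z\in X$ is the vector $g\in V$, if there is one, such that $f(z+h)=f(z)+\langle g,h\rangle+o(\|h\|)$ for $h\in V$. The set of points at which it exists is denoted by $\mathcal D$.*

We use three textbook facts, namely [12, Theorems 6.1, 6.3, 25.1 and 25.5] applied within $\operatorname{aff}X$.

- **(F1)** A convex combination of points of $X$ that gives positive weight to a point of $\operatorname{ri}X$ lies in $\operatorname{ri}X$.
- **(F2)** If $z\in\mathcal D$ and $x\in X$, then $f(x)\ge f(z)+\langle\nabla_Xf(z),x-z\rangle$.
- **(F3)** The set $\operatorname{ri}X\setminus\mathcal D$ has Lebesgue measure zero in $\operatorname{aff}X$, and $\mathcal D$ is dense in $\operatorname{cl}X$.

**The sampling subgradient method (sampling SGM) [6].**

**Step 1.** (Initialization) Fix $x_0\in\operatorname{ri}X$, an integer $s\ge1$, stepsizes $v_k>0$ and weights $\alpha_k\in(0,1)$. Put $k=0$.

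**Step 2.** (Sampling) Choose a finite radius $\delta_k$ with $0<\delta_k\le d_{\operatorname{rbd}X}(x_k)$. Draw $\mu_{k1},\dots,\mu_{ks}$ uniformly from $B(0,1)\cap V$, independently of each other and of all earlier choices. Put $x_{ki}=x_k+\delta_k\mu_{ki}$. Stop if some $x_{ki}\notin\mathcal D$. Otherwise take any
$$g_k\in\operatorname{conv}\{\nabla_Xf(x_{k1}),\dots,\nabla_Xf(x_{ks})\}.$$

**Step 3.** (Projection and perturbation) Put $\bar x_{k+1}=P_X(x_k-v_kg_k)$, take any
$$y_k\in\big(\bar x_{k+1}-N_X(\bar x_{k+1})\big)\cap\operatorname{ri}X\cap B(\bar x_{k+1},1),\tag{2.1}$$
and put $x_{k+1}=(1-\alpha_k)\bar x_{k+1}+\alpha_ky_k$. Increase $k$ by one and return to Step 2.

**Remark 2.1.** *All choices are understood to be measurable. The radius $\delta_k$ may depend on the past but not on the samples $\mu_{ki}$, as is implicit in the nontermination argument of [6]. When the radii are random, conditions imposed on them are meant to hold with probability 1.*

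**Remark 2.2.** *Under assumption (A2) below, Step 3 is well defined: $X$ is closed by Lemma 3.1, and $y_k$ exists by Proposition 4.1. By (F1), every iterate lies in $\operatorname{ri}X$.*

## 3 Convergence analysis

The standing assumptions are those of [6].

- **(A1)** $X_*\neq\varnothing$.
- **(A2)** There is $M>0$ such that $\|\nabla_Xf(z)\|\le M$ for all $z\in\mathcal D$.

We consider the same two stepsize rules.

- **(a)** *Constant rule:* $v_k\equiv v>0$.
- **(b)** *Divergence rule:* $\sum_k v_k=\infty$ and $\sum_k v_k^2<\infty$.

The first lemma allows us to work with the values $f(x_k)$ from the outset.

**Lemma 3.1.** *Under* (A2), *the set $X$ is closed and $f$ is $M$-Lipschitz on $X$.*

*Proof.* Let $y\in X$. By (F2) and (A2), $f(z)\le f(y)+M\|z-y\|$ for every $z\in\mathcal D$. Since $\mathcal D$ is dense in $\operatorname{cl}X$ and $f$ is lower semicontinuous, the same inequality holds for every $z\in\operatorname{cl}X$. This proves both claims. ∎

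The second lemma contains the only computation in the proof. The nontermination argument and the estimate (3.3) are taken from [6]. Inequality (3.2) is a Lipschitz form of the familiar transfer of a subgradient to a nearby point (cf. [7]).

**Lemma 3.2.** *Under* (A2), *with probability 1 the sampling SGM never stops. On every run that never stops, for all $k$ and all $x\in X$,*
$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2v_k\big(f(x_k)-f(x)\big)+e_k,\tag{3.1}$$
*where $e_k:=4Mv_k\delta_k+M^2v_k^2+\alpha_k^2$.*

*Proof.* Given $x_k$ and $\delta_k$, the point $x_{ki}$ is uniformly distributed on a ball of $\operatorname{aff}X$ whose relative interior lies in $\operatorname{ri}X$. By (F3), each of the countably many events $x_{ki}\notin\mathcal D$ has probability zero.

Let $g=\nabla_Xf(x_{ki})$. Since $\|g\|\le M$ and $\|x_{ki}-x_k\|\le\delta_k$, (F2) and Lemma 3.1 give
$$\langle g,x_k-x\rangle\ \ge\ f(x_{ki})-f(x)-M\delta_k\ \ge\ f(x_k)-f(x)-2M\delta_k.\tag{3.2}$$
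The last expression does not depend on $i$, so it is also a lower bound for $\langle g_k,x_k-x\rangle$. Likewise $\|g_k\|\le M$.

By (2.1), $x_{k+1}=\bar x_{k+1}-\alpha_k\nu$ for some $\nu\in N_X(\bar x_{k+1})$ with $\|\nu\|\le1$. Using $\langle\nu,x-\bar x_{k+1}\rangle\le0$ and the nonexpansiveness of $P_X$, we get
$$\|x_{k+1}-x\|^2\ \le\ \|\bar x_{k+1}-x\|^2+\alpha_k^2\ \le\ \|x_k-x-v_kg_k\|^2+\alpha_k^2.\tag{3.3}$$
Expanding the last square and inserting the two bounds for $g_k$ gives (3.1). ∎

We begin with the constant rule, for which we argue by contradiction as in [11]. Theorem 3.2 does not depend on this result.

**Theorem 3.1.** *Assume* (A1), (A2), *rule* (a) *and $\alpha_k\to0$. Then, with probability 1,*
$$\liminf_{k\to\infty}f(x_k)\le f_*+\frac{vM^2}{2}+2M\limsup_{k\to\infty}\delta_k.$$
*In particular, if $\delta_k\to0$, then $\liminf_k f(x_k)\le f_*+vM^2/2$ with probability 1.*

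*Proof.* Fix a run that never stops, and let $z\in X_*$. The right-hand side equals $f_*+\limsup_k e_k/(2v)$. If the bound failed, there would be $c>0$ with $2v(f(x_k)-f_*)-e_k\ge c$ for all large $k$. By (3.1), the nonnegative quantity $\|x_k-z\|^2$ would then decrease by at least $c$ at every such step, which is impossible. ∎

**Theorem 3.2.** *Assume* (A1), (A2), *rule* (b), *$\sum_k\alpha_k^2<\infty$ and*
$$\sum_{k=0}^\infty v_k\delta_k<\infty.\tag{3.4}$$
*Then, with probability 1, $x_k$ converges to a point $x_*\in X_*$ and $f(x_k)\to f_*$.*

*Proof.* Fix a run that never stops and satisfies (3.4), so that $\sum_k e_k<\infty$. For $z\in X_*$ put $\Phi_k(z)=\|x_k-z\|^2+\sum_{j\ge k}e_j$. Then (3.1) reads
$$0\le\Phi_{k+1}(z)\le\Phi_k(z)-2v_k\big(f(x_k)-f_*\big).$$
Thus $\Phi_k(z)$ is nonincreasing, and $\{x_k\}$ is bounded. Also $\liminf_k f(x_k)=f_*$, since otherwise $\sum_k v_k=\infty$ would make $\Phi_k(z)$ negative. As $f$ is closed, some subsequence of $\{x_k\}$ therefore converges to a point $x_*\in X_*$.

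The nonincreasing sequence $\Phi_k(x_*)$ tends to $0$ along this subsequence, so it tends to $0$. Hence $x_k\to x_*$, and $f(x_k)\to f_*$ by Lemma 3.1. ∎

**Remark 3.1.** *Theorems 3.1 and 3.2 of [6] are stated with no condition on the radii beyond Step 2. Their proofs use the chain*
$$\delta_k\le d_{\operatorname{rbd}X}(x_k)\le\|x_k-\bar x_k\|\le\alpha_{k-1}.$$
*The middle inequality holds when $\bar x_k\in\operatorname{rbd}X$. It fails when $\bar x_k\in\operatorname{ri}X$, because then $x_k=\bar x_k$.*

*If $\delta_k\le\alpha_{k-1}$ is assumed, along with $\sum_k\alpha_k^2<\infty$, then $\delta_k\to0$ and $2v_k\delta_k\le v_k^2+\alpha_{k-1}^2$. The theorems above then give all the conclusions stated in [6]. The radii in the experiments of [6] obey $\delta_k\le\alpha_{k-1}/2$ or $\delta_k=v_k/2$, and they satisfy (3.4).*

## 4 Calculating the perturbation vector for a general domain

The estimates of Section 3 hold for every $y_k$ satisfying (2.1). In [6], the existence of such a vector is proved by separation, and separate computations are given for polyhedral and quadratically constrained domains. The following construction proves existence and applies to every domain.

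**Proposition 4.1.** *Let $x\in X$ and $c\in\operatorname{ri}X$, and let $T=\operatorname{cl}\{\tau(w-x):\tau\ge0,\ w\in X\}$. Let $u$ be the point of least norm in $c-x+T$. Then, for all sufficiently small $t>0$,*
$$x+tu\in\big(x-N_X(x)\big)\cap\operatorname{ri}X\cap B(x,1).$$

*Proof.* The set $T$ is a closed convex cone contained in $V$. For $w\in X$, the ray $u+\mathbb R_+(w-x)$ stays in $c-x+T$. Minimality of $\|u\|$ gives $\langle u,w-x\rangle\ge0$, so $-u\in N_X(x)$.

Write $u=c-x+q$ with $q\in T$. Choose $\tau\ge0$ and $w\in X$ with $\tau(w-x)$ so close to $q$ that $c':=c+q-\tau(w-x)$ lies in $\operatorname{ri}X$. Then
$$x+tu=(1-t-t\tau)\,x+t\tau\,w+t\,c',$$
which lies in $\operatorname{ri}X$ for $0<t\le1/(1+\tau)$ by (F1). Finally, $t\|u\|\le1$ for small $t$. ∎

**Remark 4.1.** *Moreau's decomposition [10] states that $a=P_T(a)+P_{T^\circ}(a)$ for every vector $a$, where $T^\circ$ is the polar of the closed convex cone $T$. Here $T^\circ=N_X(x)$, so $u=-P_{N_X(x)}(x-c)$. In Step 3 one may therefore take*
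$$y_k=\bar x_{k+1}-t\,P_{N_X(\bar x_{k+1})}(\bar x_{k+1}-x_k),$$
*halving $t$ until (2.1) holds.*

## 5 Examples on the sampling radius

We now show that the two theorems fail when the radii are restricted only by Step 2. Let $n=s=1$ and $\alpha_k=1/(k+2)$. On a closed interval $X$ with $0$ in its interior, let
$$f(x)=\max\{3x,-x\},$$
and let $f=+\infty$ elsewhere. Then $X_*=\{0\}$, and (A2) holds with $M=3$.

Put $h_k=3$ if $\mu_{k1}>1/4$, and $h_k=-1$ otherwise. These variables are independent, each with mean $3\cdot\frac38-\frac58=\frac12$. Under either stepsize rule,
$$\sum_{k=0}^N v_kh_k\to+\infty\quad\text{with probability 1}.\tag{5.1}$$
Under rule (a), this is the strong law of large numbers. Under rule (b), the series $\sum_k v_k(h_k-\frac12)$ converges with probability 1, because its terms are independent, centered and have summable variances [4, Chapter 2]. Together with $\sum_k v_k=\infty$, this gives (5.1).

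Suppose that $\delta_k\ge4|x_k|$. Then $\mu_{k1}>1/4$ forces $x_{k1}>0$, so $g_k\ge h_k$. If also $x_k-v_kg_k$ is an interior point of $X$, neither the projection nor the perturbation moves it, and
$$x_{k+1}=x_k-v_kg_k\le x_k-v_kh_k.\tag{5.2}$$

**Example 5.1.** Let $X=[-1,1]$ and $\delta_k=d_{\operatorname{rbd}X}(x_k)=1-|x_k|$, and use rule (b). All the stated hypotheses of [6, Theorem 3.2] hold. On a run with $x_k\to0$, inequality (5.2) holds for all large $k$, which is incompatible with the divergence in (5.1). Hence the iterates converge to the minimizer with probability 0.

**Example 5.2.** Let $X=\mathbb R$ and $\delta_k=1+4|x_k|$, and use either stepsize rule. Now (5.2) holds for every $k$. By (5.1), $x_k\to-\infty$ and $f(x_k)\to+\infty$ with probability 1. Thus the conclusions on objective values in [6, Theorems 3.1 and 3.2] also require a further condition on the radii.
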